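\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\capa}{\operatorname{cap}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Two layer neural networks with smooth activations memorize $d+2$ labels per neuron in every dimension $d\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A smooth two layer neural network with $m$ hidden neurons and input dimension $d$ has $m(d+2)$ parameters, so it cannot fit arbitrary real labels on more than $m(d+2)$ points. Madden and Thrampoulidis proved that it can fit them on about $md/2$ generic points. We raise this to $(d+2)(m-4\sqrt m-C)$ for every $d\ge2$, where $C$ depends only on the activation. Thus, in each fixed dimension $d\ge2$, the memory capacity per neuron tends to exactly $d+2$: the biases and output weights count in full, along with the $md$ input weights. We also prove the lower bound $(d+1)(m-C)$ for every $d\ge1$. For $d=1$ this second bound is sharp for arctan up to an additive constant, so the restriction $d\ge2$ is necessary. The results hold under a condition on the zeros of the derivatives of the activation, which we verify for the logistic function, tanh, arctan, softplus, SiLU, and GELU. The proof uses a hexagonal tiling to build a network whose Taylor coefficients cancel to high order.
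\end{abstract}

\section{Introduction}

The size of a neural network is usually reported as its number of parameters, and a network is called overparameterized when this number exceeds the number of training examples. The terminology presumes that each parameter can absorb one real label. For linear models this is linear algebra. For neural networks it is a claim that a nonlinear system with about as many equations as unknowns has a real solution for every right-hand side, and such claims are often false. In this paper we show that for two layer networks with the usual smooth activations it is true to leading order, as soon as the input has two coordinates.

Let $X=[x_1|\cdots|x_n]\in\R^{d\times n}$ hold the data, let $W\in\R^{d\times m}$ and $b,v\in\R^m$ be the parameters, and let $\psi:\R\to\R$ act entrywise. The network produces the labels
\[
h(W,b,v,X)=\psi\left(X^TW+\one_nb^T\right)v\in\R^n .
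\]
Following \cite{cover} and \cite{mt}, the memory capacity $\capa_\psi(m,d)$ is the largest $n$ for which $h(\cdot,\cdot,\cdot,X)$ is surjective for generic $X$, that is, for all $X$ outside the zero set of some nonzero real analytic function. Theorem 5.3 of \cite{mt} gives surjectivity when $md\ge2n$ and $m$ is even, and their Theorem 5.4 gives $\capa_\psi(m,d)\le m(d+2)$ for continuously differentiable $\psi$. The ratio of the two bounds is $2(1+2/d)$. The factor $2$ arises because half of the neurons serve only to cancel the other half. The factor $1+2/d$ arises because only $W$ is used to fit the labels. We remove both factors.

We work with activations that we call \emph{admissible}. Roughly, each high derivative of even order must have a real zero that is not shared by five other specified derivatives; the definition is in Section~\ref{sec:adm}. This class is smaller than that of \cite{mt}, and it excludes piecewise polynomials such as ReLU. Some restriction is unavoidable. For $\psi(x)=e^x$, for example, the biases can be absorbed into $v$, and the capacity is at most $m(d+1)$.

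Our construction has four steps. We (1) build a network in two variables that vanishes to high order at the origin, in a nondegenerate way, with nearly four vanishing Taylor coefficients per neuron, (2) use the remaining $d-2$ input weights of each neuron to control nearly $d-2$ further coefficients per neuron, (3) rescale the input to approximate every member of a polynomial space of dimension nearly $m(d+2)$, and (4) pass from approximation to exact interpolation by a fixed point argument. The data enter only in the last step.

\subsection{Results}

For admissible $\psi$ there is a constant $C$, independent of $m$, $n$, and $d$, such that the following hold.
\begin{itemize}
\item Theorem~\ref{thm:main}(a): If $d\ge2$ and $m\ge \frac n{d+2}+4\sqrt{\frac n{d+2}}+C$, then $h(\cdot,\cdot,\cdot,X)$ is surjective for generic $X$.
\item Theorem~\ref{thm:main}(b): If $d\ge1$ and $m\ge\frac n{d+1}+C$, then the same is true.
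\end{itemize}
In particular, if $\psi$ is also continuously differentiable, then
\begin{equation}\label{eq:limit}
\lim_{m\to\infty}\frac{\capa_\psi(m,d)}{m}=d+2\qquad\text{for every }d\ge2,
\end{equation}
with relative error $O(m^{-1/2})$ uniformly in $d$. Part (b) determines the smallest interpolating width up to an additive constant whenever $n=O(d^2)$. In both parts the exceptional data lie in an algebraic set that does not depend on $\psi$. Three further results describe the scope of the theorem.
\begin{itemize}
\item Theorem~\ref{thm:examples}: The logistic function, tanh, arctan, softplus, SiLU, GELU, the Gaussian density, and the Gaussian distribution function are admissible.
\item Theorem~\ref{thm:line}: For arctan and $d=1$ the capacity is $2m-O(1)$, so Eq.~\eqref{eq:limit} fails for $d=1$.
\item Theorem~\ref{thm:sine}: For sine, which is not admissible, $n\le m(d+2)$ is exactly the condition for surjectivity outside a closed set of measure zero.
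\end{itemize}
Theorem~\ref{thm:main}(a) is the main contribution, and the central step in its proof is Theorem~\ref{thm:flat}.

\subsection{Related work}

\cite{baum} showed that $\lceil n/d\rceil$ threshold neurons realize all binary labels on points in general position, and \cite{bubeck} showed that $4\lceil n/d\rceil$ ReLU neurons realize all real labels. For sigmoids, \cite{sontag} fitted about two real labels per neuron on the line, which anticipates the case $d=1$ of Theorem~\ref{thm:main}(b). \cite{elisseeff} bounded the width needed for exact learning by treating the network as a function of its weights.

The closest work is \cite{mt}. They show that the Jacobian with respect to $W$ generically has full rank, so that the image of the network contains a ball. They then double the width to move the center of that ball to the origin, building on \cite{zhang}. \cite{madden} applies the same argument to deep networks, and it also underlies the bound of \cite{bt} on maximum rank in terms of generic rank. A Jacobian rank computation alone does not say where the ball lies. We instead construct the cancellation and the full rank together, using the same neurons for both.

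Two ideas in that construction come from algebraic geometry. Degenerating a real system to a binomial one and lifting a solution back is Viro's patchworking method; see \cite{sturmfels}. Assigning monomials to the terms of a sum by a Voronoi partition is the method of \cite{draisma} for bounding dimensions of secant varieties. In that method each term must win its monomials outright. We need cancellation, so we place three quarters of the monomials on the walls between cells and remove the others with zeros of derivatives of $\psi$.

Finally, approximating polynomials by neurons with small input weights is classical \citep{pinkus,rolnick}. The classical construction, recalled in Lemma~\ref{lma:low}, spends one neuron per monomial. Ours spends one neuron per nearly $d+2$ monomials.

\subsection{Organization}

Section~\ref{sec:prelims} contains the preliminaries. Section~\ref{sec:flat} carries out step (1), and Section~\ref{sec:approx} carries out steps (2) and (3). Section~\ref{sec:capacity} proves the memory capacity results, and Section~\ref{sec:conclusion} concludes. The appendices treat particular activations.

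\section{Preliminaries}\label{sec:prelims}

We define admissibility in Section~\ref{sec:adm}, recall a fact about polynomial interpolation in Section~\ref{sec:polyint}, and describe the lattice that indexes our neurons in Section~\ref{sec:lattice}.

We write $\Z_+$ for the nonnegative integers and $[n]$ for $\{1,\ldots,n\}$. For a multi-index $\alpha$ we write $|\alpha|=\sum_i\alpha_i$ and $w^\alpha=\prod_iw_i^{\alpha_i}$. A \emph{network of width $m$} is a function $x\mapsto\sum_{i=1}^mv_i\psi(w_i^Tx+b_i)$. Throughout, $s$ is either $1$ or $2$, and
\[
\Lambda(k)=\{\alpha\in\Z_+^s\mid|\alpha|\le k\},\qquad|\Lambda(k)|=\binom{k+s}{s}.
\]

\subsection{Admissible activations}\label{sec:adm}

We call $\psi:\R\to\R$ \emph{admissible} if it is real analytic on some open interval $I$ and there is an integer $\ell_0\ge2$ such that, for each integer $\ell\ge\ell_0$, some $\beta_\ell\in I$ satisfies
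\begin{align}
\psi^{(2\ell)}(\beta_\ell)&=0,\label{eq:zero}\\
\psi^{(j)}(\beta_\ell)&\ne0\quad\text{for }j\in\{\ell+1,\ 2\ell-2,\ 2\ell-1,\ 2\ell+1,\ 2\ell+2\}.\label{eq:nonzero}
\end{align}
Here $\psi^{(j)}$ is the $j$th derivative. Nothing is assumed outside $I$.

No derivative of an admissible $\psi$ vanishes identically on $I$, so each has countably many zeros there. We may therefore fix $\eta\in I$ with $\psi^{(j)}(\eta)\ne0$ for all $j\ge0$. We set $\beta_\ell=\eta$ for $0\le\ell<\ell_0$. Then Eq.~\eqref{eq:nonzero} holds for all $\ell\ge0$, ignoring negative $j$.

The following theorem is proved in Appendix~\ref{sec:examples}.

\begin{theorem}\label{thm:examples}
The following activations are admissible.
\begin{itemize}
\item[(a)] Any $\psi$ for which some derivative $\psi^{(k_0)}$, $k_0\ge0$, agrees on an open interval with a meromorphic function on $\mathbb C$ that has at least one pole and no real pole. Examples are the logistic function, tanh, and SiLU (with $k_0=0$), and arctan and softplus (with $k_0=1$).
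\item[(b)] The standard Gaussian density $\phi$, its distribution function $\Phi$, and GELU, which is $x\Phi(x)$.
\end{itemize}
\end{theorem}

\subsection{Polynomial interpolation}\label{sec:polyint}

A vector space $L$ of polynomials on $\R^d$ \emph{interpolates on $X$} if $p\mapsto(p(x_1),\ldots,p(x_n))$ maps $L$ onto $\R^n$.

\begin{lemma}\label{lma:generic}
If $\dim L\ge n$, then $L$ interpolates on every $X\in\R^{d\times n}$ outside the zero set of a nonzero polynomial.
\end{lemma}
\begin{proof}
Take linearly independent $p_1,\ldots,p_n\in L$. The vectors $(p_1(x),\ldots,p_n(x))$, $x\in\R^d$, span $\R^n$, so some $n$ of them form a basis. Hence $\det[p_i(x_j)]$ is a nonzero polynomial in $X$.
\end{proof}

\subsection{The hexagonal lattice}\label{sec:lattice}

Let $E=\{0,1\}^s\setminus\{0\}$, and define
\[
Q(\alpha)=\alpha^2\quad(s=1),\qquad Q(\alpha)=\alpha_1^2-\alpha_1\alpha_2+\alpha_2^2\quad(s=2).
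\]
For $s=2$ the Voronoi cells of $2\Z^2$ with respect to $Q$ are hexagons. The next lemma says that every integer point is either the center of a cell or lies on the wall between exactly two cells.

\begin{lemma}\label{lma:lattice}
Let $N\ge1$. Each $\alpha\in\Lambda(2N-1)$ can be written uniquely as $\alpha=2\tau-e$ with $\tau\in\Z^s$ and $e\in\{0,1\}^s$, and both $\tau$ and $\tau-e$ lie in $\Lambda(N)$. The minimum of $Q(\alpha-2\rho)$ over $\rho\in\Z^s$ is $Q(e)\in\{0,1\}$, and the set of minimizers is $\{\tau,\tau-e\}$.
\end{lemma}
\begin{proof}
Necessarily $\tau=\lceil\alpha/2\rceil$ and $\tau-e=\lfloor\alpha/2\rfloor$, coordinatewise. Both are nonnegative, and $2|\tau|\le2N+1$ gives $|\tau|\le N$. The form $Q$ takes positive integer values on $\Z^s\setminus\{0\}$, and it equals $1$ exactly on $E\cup(-E)$. For $s=2$ this follows from $2Q(\alpha)=\alpha_1^2+\alpha_2^2+(\alpha_1-\alpha_2)^2$. The case $e=0$ is now clear. If $e\ne0$, then $\alpha-2\rho\equiv e\pmod2$ is nonzero, and the only elements of $E\cup(-E)$ congruent to $e$ are $\pm e$. These correspond to $\rho=\tau-e$ and $\rho=\tau$.
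\end{proof}

\section{Results involving one or two input variables}\label{sec:flat}

In this section $\psi$ is admissible and $N\ge1$. We consider a network on $\R^s$ with one neuron for each $\tau\in\Lambda(N)$. Its parameters are $\theta=(v_\tau,w_\tau,b_\tau)_{\tau\in\Lambda(N)}$, with $w_\tau\in\R^s$ and $b_\tau\in I$. Its partial derivative of order $\alpha$ at the origin is
\[
c_\alpha(\theta)=\sum_{\tau\in\Lambda(N)}v_\tau w_\tau^\alpha\,\psi^{(|\alpha|)}(b_\tau).
\]
We want these derivatives to vanish for all $\alpha$ in
\[
A=\Lambda(2N-1)\setminus\{2\tau\mid\tau\in\Lambda(\ell_0-1)\}.
\]
Section~\ref{sec:sketch} explains the idea and Section~\ref{sec:flatproof} gives the proof.

\subsection{Proof sketch}\label{sec:sketch}

Take $s=2$. There are about $2N^2$ equations and about $N^2/2$ neurons with four parameters each, so almost no parameter can be spared. We scale the weights so that neuron $\tau$ contributes to $c_\alpha$ in proportion to $t^{Q(\alpha-2\tau)}$, where $t$ is small. At the center $\alpha=2\tau$ of a hexagon, one neuron dominates, and we silence it by placing its bias at a zero of $\psi^{(2|\tau|)}$. At every other $\alpha$, two neurons dominate, and we make them cancel. An interior neuron $\tau$ is thus responsible for four equations. Its bias handles $\alpha=2\tau$, and its three weights handle $\alpha=2\tau-e$ for $e\in E$. These three exponents are the vertices of a lattice triangle of area $1/2$. For this reason the weights can be found by division alone, without extracting roots, and the solution is real.

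\subsection{Networks that vanish to high order}\label{sec:flatproof}

\begin{theorem}\label{thm:flat}
There is a parameter $\theta^*$, with all biases in $I$, such that
\begin{itemize}
\item[(a)] $c_\alpha(\theta^*)=0$ for all $\alpha\in A$;
\item[(b)] the derivative of $\theta\mapsto(c_\alpha(\theta))_{\alpha\in A}$ at $\theta^*$ is surjective;
\item[(c)] the matrix $M=\left[v_\tau w_\tau^\sigma\,\psi^{(|\sigma|+1)}(b_\tau)\right]_{\sigma,\tau\in\Lambda(N-1)}$ is invertible at $\theta^*$.
\end{itemize}
\end{theorem}
\begin{proof}
First, we rescale. For $t>0$, substitute
\[
v_\tau=t^{4Q(\tau)}a_\tau,\qquad w_{\tau,i}=t^{-2\partial_iQ(\tau)}u_{\tau,i}\quad(i\in[s]).
\]
Since $Q(\alpha-2\tau)=Q(\alpha)-2\alpha^T\nabla Q(\tau)+4Q(\tau)$, we have
\begin{equation}\label{eq:scale}
v_\tau w_\tau^\alpha=t^{Q(\alpha-2\tau)-Q(\alpha)}a_\tau u_\tau^\alpha .
\end{equation}
For $\alpha=2\tau-e\in A$, written as in Lemma~\ref{lma:lattice}, define
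\[
G_\alpha=t^{Q(\alpha)-Q(e)}c_\alpha=\sum_{\rho\in\Lambda(N)}t^{Q(\alpha-2\rho)-Q(e)}a_\rho u_\rho^\alpha\,\psi^{(|\alpha|)}(b_\rho).
\]
By that lemma, the exponents of $t$ in the sum are nonnegative integers. So $G_\alpha$ is a polynomial in $t$ and is defined at $t=0$.

Next, we express $(a_\tau,u_\tau)$ in terms of nonzero real variables $\xi_{\tau,e}$, $e\in E$. For $s=1$, put $u_\tau=1$ and $a_\tau=\xi_{\tau,1}$. For $s=2$, put
\[
u_{\tau,1}=\frac{\xi_{\tau,(0,1)}}{\xi_{\tau,(1,1)}},\qquad
u_{\tau,2}=\frac{\xi_{\tau,(1,0)}}{\xi_{\tau,(1,1)}},\qquad
a_\tau=\xi_{\tau,(1,1)}\,u_\tau^{(1,1)-2\tau}.
\]
In both cases $a_\tau$ and the entries of $u_\tau$ are nonzero smooth functions of $(\xi_{\tau,e})_{e\in E}$, and
\[
a_\tau u_\tau^{2\tau-e}=\xi_{\tau,e}\qquad\text{for all }e\in E.
\]
By Lemma~\ref{lma:lattice}, at $t=0$ we have
\begin{align}
G_\alpha&=a_\tau u_\tau^{2\tau}\,\psi^{(2|\tau|)}(b_\tau)&&\text{if }\alpha=2\tau,\label{eq:center}\\
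G_\alpha&=\xi_{\tau,e}\,\psi^{(|\alpha|)}(b_\tau)+a_{\tau-e}u_{\tau-e}^\alpha\,\psi^{(|\alpha|)}(b_{\tau-e})&&\text{if }\alpha=2\tau-e,\ e\in E.\label{eq:wall}
\end{align}

Now we solve the system at $t=0$. Set $b_\tau=\beta_{|\tau|}$ for all $\tau$. If $2\tau\in A$, then $|\tau|\ge\ell_0$, so \eqref{eq:center} vanishes by Eq.~\eqref{eq:zero}. In \eqref{eq:wall},
\[
|\alpha|=2|\tau|-|e|=2|\tau-e|+|e|\qquad\text{with }|e|\in\{1,2\},
\]
so both values of $\psi^{(|\alpha|)}$ are nonzero by Eq.~\eqref{eq:nonzero}. Choose the $\xi_{\tau,e}$ in order of increasing $|\tau|$. If $2\tau-e\notin A$, set $\xi_{\tau,e}=1$. Otherwise the second term of \eqref{eq:wall} has already been determined and is nonzero, so a unique nonzero $\xi_{\tau,e}$ makes \eqref{eq:wall} vanish.

To lift this solution to $t>0$, pair each equation with an unknown. Pair $G_{2\tau}$ with $b_\tau$ for $2\tau\in A$, and pair $G_{2\tau-e}$ with $\xi_{\tau,e}$ for $2\tau-e\in A$, $e\in E$. Freeze the unpaired variables. List the pairs of the first kind first, and then those of the second kind in order of increasing $|\tau|$. At our solution, the only nonzero partial derivative of \eqref{eq:center} is
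\[
\partial G_{2\tau}/\partial b_\tau=a_\tau u_\tau^{2\tau}\,\psi^{(2|\tau|+1)}(\beta_{|\tau|})\ne0,
\]
because its derivatives in $\xi$ contain the factor $\psi^{(2|\tau|)}(\beta_{|\tau|})=0$. The expression \eqref{eq:wall} involves only biases, the variables of neuron $\tau-e$, and $\xi_{\tau,e}$. Its derivative in $\xi_{\tau,e}$ is $\psi^{(|\alpha|)}(\beta_{|\tau|})\ne0$. So the Jacobian in the paired unknowns is lower triangular with nonzero diagonal.

By the implicit function theorem, for all small $t$ the system $(G_\alpha)_{\alpha\in A}=0$ has a solution at which this Jacobian is invertible, and the solution tends to the one above as $t\to0$. For fixed $t>0$, each $G_\alpha$ is a nonzero constant times $c_\alpha$, and $\theta$ is a smooth function of the paired unknowns. Thus (a) and (b) hold for all small $t>0$.

Finally, the parallelogram law gives
\[
Q(\sigma-2\tau)-Q(\sigma)=2Q(\sigma-\tau)+2Q(\tau)-2Q(\sigma).
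\]
Multiply row $\sigma$ of $M$ by $t^{2Q(\sigma)}$ and column $\tau$ by $t^{-2Q(\tau)}$. By Eq.~\eqref{eq:scale}, the resulting entries are
\[
t^{2Q(\sigma-\tau)}a_\tau u_\tau^\sigma\,\psi^{(|\sigma|+1)}(b_\tau).
\]
As $t\to0$ along our solutions, this matrix tends to the diagonal matrix with entries $a_\tau u_\tau^\tau\psi^{(|\tau|+1)}(\beta_{|\tau|})$, which are nonzero by Eq.~\eqref{eq:nonzero}. So (c) also holds for small $t>0$. Fixing one such $t$ gives $\theta^*$.
\end{proof}

\section{Results involving all input variables}\label{sec:approx}

We now turn Theorem~\ref{thm:flat} into an approximation result on $\R^d$, where $d\ge s$ and $\psi$ is still admissible. Section~\ref{sec:low} handles the boundedly many exponents omitted from $A$, and Section~\ref{sec:high} handles the rest.

Write $x=(z,z')$ with $z\in\R^s$ and $z'\in\R^{d-s}$. Define
\[
L_{s,N}=\Big\{p_0(z)+\sum_{j=1}^{d-s}z'_j\,p_j(z)\ \Big|\ \deg p_0\le2N-1,\ \deg p_j\le N-1\text{ for }j\ge1\Big\}.
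\]
Give the monomial $x^\gamma$ the weight
\[
\|\gamma\|=\gamma_1+\cdots+\gamma_s+N(\gamma_{s+1}+\cdots+\gamma_d).
\]
Then $L_{s,N}$ is exactly the span of the monomials of weight at most $2N-1$. Counting them,
\begin{equation}\label{eq:dim}
\dim L_{1,N}=(d+1)N,\qquad
\dim L_{2,N}=\binom{2N+1}2+(d-2)\binom{N+1}2\ge\frac{(d+2)N^2}2 .
\end{equation}

\subsection{Polynomials of low degree}\label{sec:low}

The following construction is standard; see \cite{pinkus}.

\begin{lemma}\label{lma:low}
Let $\mathcal K$ be a compact set of polynomials of degree at most $k$ on $\R^s$, let $D\subset\R^s$ be compact, and let $\delta>0$. There is a linear map $R\mapsto g_R$, with values in the span of $\binom{k+s}s$ fixed neurons, such that $|g_R-R|\le\delta$ on $D$ for all $R\in\mathcal K$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lma:generic}, there are $\binom{k+s}s$ points $\omega_i\in\R^s$ for which the matrix $[\omega_i^\alpha]_{i,\,\alpha\in\Lambda(k)}$ is invertible. The Taylor coefficient of $z^\alpha$ in $\psi(\omega_i^Tz+\eta)$ is $\omega_i^\alpha\psi^{(|\alpha|)}(\eta)/\alpha!$, and $\psi^{(|\alpha|)}(\eta)\ne0$. So for each $\alpha\in\Lambda(k)$ some linear combination $q_\alpha$ of these neurons satisfies $q_\alpha(z)=z^\alpha+O(|z|^{k+1})$. For $R=\sum_\alpha R_\alpha z^\alpha$, set $g_R(z)=\sum_\alpha R_\alpha\lambda^{-|\alpha|}q_\alpha(\lambda z)$. Then $g_R-R=O(\lambda)$ uniformly on $\mathcal K\times D$, and it suffices to take $\lambda>0$ small.
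\end{proof}

\subsection{Polynomials of high degree}\label{sec:high}

Let $C_0=\binom{2\ell_0}2$, which depends only on $\psi$.

\begin{theorem}\label{thm:approx}
Let $m\ge\binom{N+s}s+C_0$. Let $\mathcal K\subset L_{s,N}$ and $D\subset\R^d$ be compact, and let $\delta>0$. There are networks $f_p$ of width $m$, one for each $p\in\mathcal K$, such that for every $x\in D$ the value $f_p(x)$ is continuous in $p$ and $|f_p(x)-p(x)|\le\delta$.
\end{theorem}
\begin{proof}
Give neuron $\tau$ additional weights $r_\tau\in\R^{d-s}$, and consider
\[
F_{\theta,r}(x)=\sum_{\tau\in\Lambda(N)}v_\tau\,\psi\left(w_\tau^Tz+r_\tau^Tz'+b_\tau\right).
\]
This is analytic in $(\theta,r,x)$ near $(\theta^*,0,0)$, with $\theta^*$ from Theorem~\ref{thm:flat}. Let $T_\gamma(\theta,r)$ be its Taylor coefficient of $x^\gamma$ at $x=0$. Let $S$ be the set of $\gamma$ with $\|\gamma\|\le2N-1$, excluding the exponents $(2\tau,0)$ with $|\tau|<\ell_0$. Up to factorials, the $T_\gamma$ with $\gamma\in S$ are
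\[
c_\alpha(\theta)\quad(\alpha\in A)\qquad\text{and}\qquad
\sum_{\tau\in\Lambda(N)}r_{\tau,j}\,v_\tau w_\tau^\sigma\,\psi^{(|\sigma|+1)}(b_\tau)\quad(\sigma\in\Lambda(N-1),\ j\in[d-s]).
\]
All of them vanish at $(\theta^*,0)$, and their Jacobian there is block diagonal. The block for $\theta$ is surjective by Theorem~\ref{thm:flat}(b). For each $j$, the block for $(r_{\tau,j})_\tau$ contains the columns of $M$, so it is surjective by Theorem~\ref{thm:flat}(c). Hence there is a smooth map $\Gamma$, defined near $0\in\R^S$, with
\[
\Gamma(0)=(\theta^*,0)\qquad\text{and}\qquad T_\gamma(\Gamma(\pi))=\pi_\gamma\quad\text{for all }\gamma\in S.
\]

For $p=\sum_\gamma p_\gamma x^\gamma\in\mathcal K$ and $\epsilon>0$, put
\[
\pi(\epsilon,p)=\left(\epsilon^{2N-1/2-\|\gamma\|}p_\gamma\right)_{\gamma\in S},\qquad
F_{\epsilon,p}(x)=\epsilon^{-2N+1/2}\,F_{\Gamma(\pi(\epsilon,p))}\left(\epsilon z,\epsilon^Nz'\right).
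\]
We have $\pi(\epsilon,p)=O(\epsilon^{1/2})$ uniformly on $\mathcal K$. So for small $\epsilon$ the function $F_{\epsilon,p}$ is a well defined network of width $\binom{N+s}s$. On $D$ it evaluates $\psi$ only inside $I$, and its values there are continuous in $p$.

Expand $F_{\Gamma(\pi(\epsilon,p))}$ to total degree $2N-1$ and evaluate at $(\epsilon z,\epsilon^Nz')$. The Taylor remainder is $O(\epsilon^{2N})$, and so is each term of weight at least $2N$. These bounds are uniform on $\mathcal K\times D$, because the parameters stay in a fixed compact neighborhood of $(\theta^*,0)$. The term with exponent $\gamma\in S$ is exactly $\epsilon^{2N-1/2}p_\gamma x^\gamma$. The only other terms are multiples of $z^{2\tau}$ with $|\tau|<\ell_0$. Therefore
\[
F_{\epsilon,p}(x)=p(x)+R_{\epsilon,p}(z)+O(\epsilon^{1/2})
\]
uniformly on $\mathcal K\times D$, where $R_{\epsilon,p}$ is a polynomial of degree at most $2\ell_0-2$ that is continuous in $p$.

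Fix $\epsilon$ so that the error term is at most $\delta/2$. The set $\{R_{\epsilon,p}\mid p\in\mathcal K\}$ is compact. Apply Lemma~\ref{lma:low} to it, with accuracy $\delta/2$ on the projection of $D$, and set $f_p(x)=F_{\epsilon,p}(x)-g_{R_{\epsilon,p}}(z)$. This adds $\binom{2\ell_0-2+s}s\le C_0$ neurons. Any unused neurons receive output weight zero.
\end{proof}

\section{Application to memory capacity}\label{sec:capacity}

Section~\ref{sec:exact} shows that the network fits exactly any data set on which $L_{s,N}$ interpolates. Section~\ref{sec:twolayer} deduces the main theorem and discusses its sharpness.

\subsection{Memory capacity from polynomial approximation}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $\psi$ be admissible, $s\le\min\{2,d\}$, $N\ge1$, and $m\ge\binom{N+s}s+C_0$. If $L_{s,N}$ interpolates on $X$, then $h(\cdot,\cdot,\cdot,X)$ is surjective.
\end{theorem}
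\begin{proof}
Choose a linear map $y\mapsto p_y$ from $\R^n$ to $L_{s,N}$ with $p_y(x_j)=y_j$ for all $j$. Let $B=[-1,1]^n$. Apply Theorem~\ref{thm:approx} with $\mathcal K=\{p_y\mid y\in B\}$, $D=\{x_1,\ldots,x_n\}$, and $\delta=1/2$. The map $H(y)=(f_{p_y}(x_j))_{j\in[n]}$ is continuous on $B$, takes values in the image of $h(\cdot,\cdot,\cdot,X)$, and satisfies $\|H(y)-y\|_\infty\le1/2$.

If $\|y^*\|_\infty\le1/2$, then $y\mapsto y^*+y-H(y)$ maps $B$ continuously into itself. By Brouwer's theorem it has a fixed point $y$, and then $H(y)=y^*$. So the image of $h(\cdot,\cdot,\cdot,X)$ contains a neighborhood of the origin. Since $h$ is linear in $v$, the image is closed under scaling, and so it is all of $\R^n$.
\end{proof}

\subsection{Memory capacity of two layer networks}\label{sec:twolayer}

\begin{theorem}\label{thm:main}
Let $\psi$ be admissible, let $C=\binom{2\ell_0}2+3$, and let $m,n,d$ be positive integers. Suppose that either
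\begin{itemize}
\item[(a)] $d\ge2$ and $\displaystyle m\ge\frac n{d+2}+4\sqrt{\frac n{d+2}}+C$, or
\item[(b)] $\displaystyle m\ge\frac n{d+1}+C$.
\end{itemize}
Then $h(\cdot,\cdot,\cdot,X)$ is surjective for every $X\in\R^{d\times n}$ outside the zero set of a nonzero polynomial. Consequently, for $d\ge2$,
\[
\capa_\psi(m,d)\ge\max\left\{\left\lfloor(d+2)\left(m-4\sqrt m-C\right)\right\rfloor,\ (d+1)(m-C)\right\}.
\]
\end{theorem}
\begin{proof}
In case (a), let $s=2$, $\nu=n/(d+2)$, and $N=\lceil\sqrt{2\nu}\rceil$. Then $\dim L_{2,N}\ge n$ by Eq.~\eqref{eq:dim}, and
\[
\binom{N+2}2\le\frac{(\sqrt{2\nu}+2)(\sqrt{2\nu}+3)}2\le\nu+4\sqrt\nu+3\le m-C_0 .
\]
In case (b), let $s=1$ and $N=\lceil n/(d+1)\rceil$. Then $\dim L_{1,N}\ge n$ and $N+1\le n/(d+1)+2\le m-C_0$. In both cases Lemma~\ref{lma:generic} and Theorem~\ref{thm:exact} give surjectivity. For the last claim, $n\le(d+2)(m-4\sqrt m-C)$ implies $\nu\le m$ and hence (a), while $n\le(d+1)(m-C)$ is (b).
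\end{proof}

If $\psi$ is continuously differentiable and $n>m(d+2)$, then the image of $h(\cdot,\cdot,\cdot,X)$ has measure zero for every $X$ \citep[Thm.~5.4]{mt}. Together with Theorem~\ref{thm:main}, this proves Eq.~\eqref{eq:limit}. For example, for tanh in the plane the bounds of \cite{mt} place the capacity between about $m$ and $4m$, and we obtain $4m-O(\sqrt m)$.

Part (a) uses a second input coordinate to form the hexagonal tiling. The conclusion can fail without that coordinate.

\begin{theorem}\label{thm:line}
For $\psi=\arctan$, we have $2(m-C)\le\capa_\psi(m,1)\le2m$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorems~\ref{thm:examples} and~\ref{thm:main}(b). For the upper bound, suppose a network $f$ of width $m$ takes the values $1$ and $-1$ alternately at $n\ge2$ increasing points. Then $f$ has at least $n-1$ zeros, so $f'$ has at least $n-2$ zeros and is not identically zero. But
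\[
f'(x)=\sum_{i=1}^m\frac{v_iw_i}{1+(w_ix+b_i)^2}
\]
is a rational function whose numerator has degree at most $2m-2$. Hence $n\le2m$.
\end{proof}

Sine is not admissible, since $\sin^{(2\ell)}$ and $\sin^{(2\ell+2)}$ have the same zeros. Its periodicity allows a different argument with no error term, which we give in Appendix~\ref{sec:sine}. The exceptional set is then only shown to be closed and of measure zero, as in the statement of Theorem 5.3 of \cite{mt}.

\begin{theorem}\label{thm:sine}
Let $\psi=\sin$. If $n\le m(d+2)$, then $h(\cdot,\cdot,\cdot,X)$ is surjective for all $X$ outside a closed set of measure zero.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For the usual smooth activations and every input dimension $d\ge2$, we showed that the memory capacity of a two layer network is $(1-O(m^{-1/2}))\,m(d+2)$. The parameter count therefore gives the exact leading constant in each of these dimensions, although it can fail to do so on the line. Two questions remain. The $\sqrt m$ term comes from the neurons on the boundary of the triangle $\Lambda(N)$, and we do not know whether it is necessary. Also, our interpolating networks have very large output weights, and we do not know how much of the capacity survives under a bound on the weights.

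\appendix

\section{Meromorphic and Gaussian activations}\label{sec:examples}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(a)]
Let $g$ be the meromorphic function and $I$ the interval. Since $g$ is real on $I$, its poles and their principal parts come in conjugate pairs. The poles form a closed discrete set, and two distinct poles in the upper half-plane are equidistant from at most one real point. So we can choose $b^*\in I$ that has a unique nearest pole $\zeta$ in the upper half-plane and is not the real part of any pole. Let $a(\zeta-x)^{-\mu}$ be the leading term of $g$ at $\zeta$.

Take a small compact interval $J\subset I$ around $b^*$ that avoids $\operatorname{Re}\zeta$. After subtracting the principal parts at $\zeta$ and $\bar\zeta$, the function $g$ is holomorphic and uniformly bounded on the discs of some radius $R>\max_{b\in J}|\zeta-b|$ centered at the points of $J$. By Cauchy's estimate, this remainder has $k$th Taylor coefficient $O(R^{-k})$ at each $b\in J$. The $k$th Taylor coefficient of $(\zeta-x)^{-i}$ at $b$ is $\binom{k+i-1}k(\zeta-b)^{-k-i}$, so the terms with $i<\mu$ are smaller than the leading one by a factor $O(1/k)$. Writing $\vartheta=\arg(\zeta-b)$, we conclude that
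\begin{equation}\label{eq:cos}
\psi^{(j)}(b)=P_j(b)\big(\cos\chi_j(\vartheta)+O(1/j)\big),\qquad\chi_j(\vartheta)=(j-k_0+\mu)\vartheta-\arg a,
\end{equation}
uniformly on $J$, where $P_j(b)>0$. The map $b\mapsto\vartheta$ is a homeomorphism from $J$ onto a compact interval $J'\subset(0,\pi)\setminus\{\pi/2\}$.

For large $\ell$, the middle third of $J'$ contains two consecutive zeros of $\cos\chi_{2\ell}$. The values of $\chi_{\ell+1}$ at these two points differ by $\pi/2+O(1/\ell)$. So at one of them, say $\vartheta_\ell$, we have $|\cos\chi_{\ell+1}(\vartheta_\ell)|\ge1/2$. Also, for $i=\pm1,\pm2$,
\[
|\cos\chi_{2\ell+i}(\vartheta_\ell)|=|\sin(i\vartheta_\ell)|,
\]
which is bounded below by a positive constant depending only on $J'$.

At $\vartheta_\ell\pm\ell^{-3/2}$, the function $\cos\chi_{2\ell}$ takes values of opposite signs and of order $\ell^{-1/2}$. These dominate the error in Eq.~\eqref{eq:cos}, so $\psi^{(2\ell)}$ has a zero $\beta_\ell\in J$ whose angle is within $\ell^{-3/2}$ of $\vartheta_\ell$. Moving from $\vartheta_\ell$ to that angle changes each $\chi_j$ with $j\le2\ell+2$ by $O(\ell^{-1/2})$. The five cosines above therefore stay bounded away from zero, and Eq.~\eqref{eq:cos} gives Eq.~\eqref{eq:nonzero} for all large $\ell$.
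\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(b)]
For each of the three activations and each $j\ge2$, the derivative $\psi^{(j)}$ is a nonzero polynomial times $\phi$. It has finitely many zeros and tends to $0$ at $+\infty$. By Rolle's theorem, if $\psi^{(j)}(b)=0$, then $\psi^{(j+1)}$ has a zero larger than $b$. Now $\phi''=\Phi'''=(x^2-1)\phi$ and $(x\Phi)''=(2-x^2)\phi$ have positive zeros. So for $j\ge3$ the largest zero of $\psi^{(j)}$ exists, is positive, and increases strictly with $j$.

For $\ell\ge3$, let $\beta=\beta_\ell>0$ be the largest zero of $\psi^{(2\ell)}$. Then Eq.~\eqref{eq:nonzero} holds for $j=\ell+1,2\ell-2,2\ell-1$. For the remaining two orders, we use that $y=\phi^{(k)}$ is a nonzero solution of
\[
y''+xy'+(k+1)y=0,
\]
so that $y$ and $y'$ have no common zero. If $\psi$ is $\phi$ or $\Phi$, then $\psi^{(2\ell)}$ is such a $y$. Hence $y'(\beta)\ne0$ and $y''(\beta)=-\beta y'(\beta)\ne0$, as required.

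For GELU, let $K=2\ell$ and $y=\phi^{(K-2)}$. Since $\psi''=\phi-\phi''$, we have $\psi^{(K)}=y-y''=xy'+Ky$. At $\beta$ this gives $y=y''=-\beta y'/K$, and so $y'(\beta)\ne0$. Using $y'''=-xy''-Ky'$, we get
\[
\psi^{(K+1)}(\beta)=y'(\beta)\left(K+1-\frac{\beta^2}K\right),\qquad
\psi^{(K+2)}(\beta)=\beta y'(\beta)\left(\frac{\beta^2}K-K-\frac{K+2}K\right).
\]
Both are nonzero if $\beta<K$. To check this, write $\phi^{(j)}=(-1)^jH_j\phi$, where $H_0=1$, $H_1=x$, and $H_{j+1}=xH_j-jH_{j-1}$. Let $x\ge K$. If $0<H_{j-1}<H_j$ and $1\le j\le K-1$, then $H_{j+1}>(x-j)H_j\ge H_j$. By induction $H_K>H_{K-2}$, so $\psi^{(K)}=(H_{K-2}-H_K)\phi$ has no zero in $[K,\infty)$.
\end{proof}

\section{The sine activation}\label{sec:sine}

We use two classical results. Kronecker's theorem says that if $\omega\in\R^n$ has rationally independent entries, then $\R\omega$ is dense in $\R^n/2\pi\Z^n$. Its use for trigonometric activations is well known; see, for example, \cite{sontag}. The theorem of \cite{rado} says that subsets $R_1,\ldots,R_n$ of a finite-dimensional vector space have linearly independent representatives $g_j\in R_j$ provided that $\dim\operatorname{span}\bigcup_{j\in J}R_j\ge|J|$ for all $J\subset[n]$.

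\begin{proof}[Proof of Theorem~\ref{thm:sine}]
Let $\tilde x_j=(x_j,1)$. Assume that every set of at most $d+1$ of the $\tilde x_j$ is linearly independent and that the first row of $X$ has rationally independent entries. Almost every $X$ has both properties. It suffices to prove surjectivity on a neighborhood of each such $X$.

Fix $y$ with $\|y\|_\infty=1/2$. For a matrix of phases $\varphi=[\varphi_1|\cdots|\varphi_n]\in\R^{m\times n}$, define
\[
H_\varphi(W,b,v)_j=\sum_{i=1}^mv_i\sin\left(\varphi_{ij}+w_i^Tx_j+b_i\right).
\]
At $(W,b,v)=(0,0,\one_m)$, the $j$th component equals $\sum_i\sin\varphi_{ij}$. Its gradient, with the $v$ coordinates listed first, is $(\sin\varphi_j,\ \cos\varphi_j\otimes\tilde x_j)$. Let $R_j$ be the set of these gradients over all $\varphi_j$ with $\sum_i\sin\varphi_{ij}=y_j$.

The vector $\sin\varphi_j$ can be any point of $(-1,1)^m$ with coordinate sum $y_j$, and at such a point no cosine vanishes. Replacing $\varphi_{ij}$ by $\pi-\varphi_{ij}$ changes the sign of one cosine and nothing else. It follows that
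\[
\operatorname{span}R_j=U_j\oplus(\R^m\otimes\tilde x_j),
\]
where $U_j=\R^m$ if $y_j\ne0$ and $U_j=\one_m^\perp$ if $y_j=0$. For nonempty $J$, the span of $\bigcup_{j\in J}R_j$ thus has dimension at least $m-1+m\min\{|J|,d+1\}$. When $J=[n]$ we may add one to this bound, since $y\ne0$. As $n\le m(d+2)$, Rado's condition holds. So there is a $\varphi$ for which $H_\varphi$ takes the value $y$ at a point where its derivative is surjective.

By the implicit function theorem, the same is true of every $\varphi'$ near $\varphi$. By Kronecker's theorem, applied to each row, some such $\varphi'$ is congruent modulo $2\pi$ to $W_0^TX$ for some $W_0$. Then $H_{\varphi'}(W,b,v)=h(W_0+W,b,v,X)$, so $h(\cdot,\cdot,\cdot,X)$ takes the value $y$ at a point where its derivative is surjective.

By the implicit function theorem again, $y'$ lies in the image of $h(\cdot,\cdot,\cdot,X')$ for all $(X',y')$ near $(X,y)$. The set $\{y\mid\|y\|_\infty=1/2\}$ is compact, so one neighborhood of $X$ works for all of its points. Scaling $v$ gives surjectivity on that neighborhood.
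\end{proof}

\end{document}
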